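# The Worst-Case Denoising Error of the k-means SDP on Gaussian Mixtures with Moved Points

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the relax-and-round k-means procedure of [MVW16] denoises a mixture after an adversary moves $\epsilon_0N$ of its $N$ points by at most $R_0$ each, which is the setting of [Che16]. Take $k$ spherical Gaussians of variance $\sigma^2$ in $\mathbb R^m$, with arbitrary centers and cluster sizes, and let $k$, $m/k$ and $\log N/\log m$ tend to infinity. Without the adversary, the worst-case root-mean-square error is asymptotic to $\sigma\sqrt V$, for an explicit $V$ that falls from about $k$ to $2\sqrt k$ as $N$ grows. With the adversary it is asymptotically at most $b+\sqrt{\sigma^2V+b^2}$, where $b=\sqrt{\epsilon_0}R_0$. We construct examples that attain this bound, constant included, when $m\gg k\log N$ and $k/N\ll\epsilon_0\ll1$. They come within a factor $1.62$ of it whenever $\epsilon_0\gg k/N$. Up to a constant factor, the upper bound also holds for subgaussian noise.

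## 1 Introduction

The k-means problem asks for a partition of $N$ points into $k$ groups with the least total squared distance to the group means. Peng and Wei [PW07] relaxed it to a semidefinite program (SDP). Mixon, Villar and Ward [MVW16] used the solution as a denoiser: each point is replaced by a weighted average of the data, with weights read from the SDP.

Chen [Che16] asked what happens to this denoiser when $\epsilon_0N$ points are moved by at most $R_0$. The denoising bounds of both papers need well-separated clusters of equal size. They depend on a "shape matrix" of the centers, and they are never smaller than order $k\sigma^2$ in mean square.

How far can these bounds be improved? Does the arrangement of the centers matter, and what does the adversary really cost?

Later work has concentrated on labels. For equal clusters and $m\lesssim N$, Fei and Chen [FC18] and Giraud and Verzelen [GiV19] show that SDPs mislabel an exponentially small fraction of points once the squared separation exceeds $Ck\sigma^2$. Chen and Yang [CY21] find the exact recovery threshold for slowly growing $k$. Outliers are handled in [SSH19] with a different program. All of these results assume separation. Without separation, projection onto $k$ principal components has mean squared error $O(k\sigma^2)$ when $m\lesssim N$; see [AS12]. The lower bound in [MVW16] has order $\sigma^2\log k$ and concerns Voronoi means. We know of no earlier matching bounds for the SDP denoiser.

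We remove the separation, equal-size and shape conditions, and we construct examples showing that the resulting bound is sharp. With $\nu=\sqrt{m/(2\log N)}$, the answer is governed by
$$V=\begin{cases}k+1&\text{if }\nu\ge k,\\ \nu+k/\nu&\text{if }\sqrt k\le\nu\le k,\\ 2\sqrt k&\text{if }\nu\le\sqrt k.\end{cases}$$
For spherical Gaussian noise, as $k$, $m/k$ and $\log N/\log m$ tend to infinity, we prove the following, up to factors $1+o(1)$.

- For all centers, cluster sizes and moves, the expected root-mean-square error is at most $b+\sqrt{\sigma^2V+b^2}$, where $b=\sqrt{\epsilon_0}R_0$.
- With no moves, equal clusters on a regular simplex attain $\sigma\sqrt V$. The denoised points collapse to the middle of the simplex. The exact k-means optimum, in contrast, has error $O(\sigma\sqrt{\log k})$.
- If $m\gg k\log N$ and $k/N\ll\epsilon_0\ll1$, unequal clusters built from two adjacent layers of a cube attain the full bound.

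These are worst-case statements, and the examples do not satisfy the separation conditions above. The lower bounds concern this procedure only. Other efficient algorithms cluster uncorrupted Gaussians at much smaller separation [LL22].

## 2 Preliminary: The Relax-and-Round Procedure and the Corruption Model

Fix $k\ge2$, centers $\gamma_1,\dots,\gamma_k\in\mathbb R^m$ (not necessarily distinct), and labels $a(i)\in[k]$ with cluster sizes $n_a\ge1$. The $i$th point is $\mu_i+g_i$, where $\mu_i=\gamma_{a(i)}$ and the $g_i$ are independent. The noise is *subgaussian* if $\mathbb Ee^{\langle v,g_i\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$, and *Gaussian* if $g_i\sim\mathcal N(0,\sigma^2I)$.

Let $M$, $G$ and $U$ be the $m\times N$ matrices of means, noise vectors and moves. The adversary chooses $U$ after seeing the data, and we observe $P'=M+G+U$. Write $\|\cdot\|$ for Euclidean and operator norms, and $\|A\|_N=\|A\|_F/\sqrt N$. Then $\|U\|_N\le b$. The letter $C$ denotes absolute constants.

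**Step 1: Approximation.** Let $D'$ be the matrix of squared distances between the columns of $P'$. Compute a minimizer $X_{D'}$ of $\mathrm{Tr}(D'X)$ subject to
$$\mathrm{Tr}(X)=k,\qquad X1=1,\qquad X\ge0,\qquad X\succeq0.$$
Let $X_R$ be the feasible matrix that averages over the true clusters. Every feasible $X$ satisfies $0\preceq X\preceq I$. For any matrix $A$ with columns $A_i$,
$$\frac1{2N}\sum_{i,j}X_{ij}\|A_i-A_j\|^2=\|A(I-X)^{1/2}\|_N^2=\|A\|_N^2-\frac1N\langle A^TA,X\rangle.\tag{1}$$

**Step 2: Denoising.** The denoised points are the columns of $P'X_{D'}$. Put
$$\mathrm{err}=\|P'X_{D'}-M\|_N,\qquad \mathcal R=\sup_{\text{centers, labels}}\ \mathbb E\sup_U\mathrm{err},$$
where $\mathcal R$ is defined for Gaussian noise. Our upper and lower bounds hold for every choice of minimizer.

**Step 3: Rounding.** One selects $k$ of the denoised points. Like [Che16], we analyze the first two steps.

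For equal, separated clusters and large $N$, Theorem 3.5 of [Che16] states a mean squared error of order at most
$$\Big(\epsilon_0R_0+\frac{\|\Gamma\|^2}k\Big)\frac{k(\epsilon_0R_0+k\sigma_{\max}^2)}{\Delta_{\min}^2}.\tag{2}$$
Here $\Gamma$ is the shape matrix of centered centroids, $\Delta_{\min}$ is the least separation, and $\sigma_{\max}^2$ is the largest directional variance. That error is measured from the clean centroids $M+GX_R$. The difference is immaterial for large $N$, since $\mathbb E\|GX_R\|_N^2\le\sigma^2km/N$. We do not use (2), and Remark 3.9 shows that its dependence on $R_0$ needs correcting.

We will use three known results.

**Proposition 2.1** (Rudelson's inequality [Ver12, Theorem 5.48]). *Let $A$ have $n\ge2$ independent, identically distributed rows $A_i$ with second moment operator $\Sigma$. Put $s=\sqrt{n\|\Sigma\|}$ and $\lambda=C(\log n\cdot\mathbb E\max_i\|A_i\|^2)^{1/2}$. Then $Y=\|A^*A-n\Sigma\|$ satisfies $\mathbb EY\le\max(\lambda s,\lambda^2)$.*

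The bound does not involve the dimension, so it extends to rows in a separable Hilbert space. Since $(\|A\|-s)_+\le\min(Y/s,\sqrt Y)$, it gives $\mathbb E(\|A\|-s)_+\le\lambda$.

**Proposition 2.2** ([OD14, Chapter 11]). *Let $x,y$ be standard Gaussian vectors with $\mathbb Exy^T=\rho I$, where $|\rho|\le1/2$. The operator $\phi\mapsto\mathbb E[\phi(y)\mid x]$ multiplies Hermite polynomials of degree $j$ by $\rho^j$. Moreover $\mathbb E[\phi(x)\psi(y)]\le\|\phi\|_{L^{3/2}}\|\psi\|_{L^{3/2}}$.*

**Proposition 2.3** (Talagrand's comparison inequality [Ver18, Section 8.6]). *For subgaussian noise and any bounded set $\mathcal A$ of matrices, $\mathbb E\sup_{A\in\mathcal A}\langle G,A\rangle$ is at most $C$ times its value for Gaussian noise.*

## 3 Limits of the SDP as a Denoiser

We scale so that $\sigma=1$ in all proofs. Asymptotic statements refer to any sequence of parameters with
$$k\to\infty,\qquad m/k\to\infty,\qquad \log N/\log m\to\infty.\tag{A}$$
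We take $N$ to be a multiple of $k$, so that equal clusters exist. Let $\tau$ be the median of $\sqrt k$, $\nu$ and $k$, so that $V=\tau+k/\tau$.

Call a quantity *negligible* if it is eventually at most $N^{-c}$ for some fixed $c>0$. Under (A), it stays negligible after multiplication by fixed powers of $k$, $m$ and $\log N$.

**Step 1: Approximation.** The SDP can spend its trace on the clusters or on the noise. Its gain from the noise is
$$w(X)=\frac1N\langle G^TG,X\rangle,\qquad W=\max_{X\text{ feasible}}w(X).$$
In terms of the support norm $\mathcal F$ of [MVW16, Che16], $W=\mathcal F(G^TG)/N$. We compute $W$, and show that weight kept inside clusters is lost to this gain. Throughout this step, (A) holds and the noise is standard Gaussian.

**Theorem 3.1.** *We have $\mathbb EW=(1+o(1))V$. Moreover, fix a partition of $[N]$ into $k$ equal blocks, and let $q(X)=\frac1N\sum X_{ij}$, summed over pairs $(i,j)$ in the same block. Then*
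$$Z=\max_{X\text{ feasible}}\big(w(X)-(1-q(X))V\big)_+\quad\text{satisfies}\quad\mathbb EZ=o(V).$$

The proof uses one feasible solution and two dual bounds.

**Lemma 3.2.** *$\mathbb EW\ge(1-o(1))V$, whether or not $k$ divides $N$.*

*Proof.* Fix $\delta\in(0,1/8)$, and set
$$\alpha=(1-\delta)\tau-1,\qquad\beta=\big((1-\delta)k/\tau-1\big)_+,\qquad K(\omega)=(1+\alpha\omega)(1+\beta\omega).$$
Eventually $0\le\beta\le\alpha$, and $|K|\le K(1)\le(1-\delta)k$ on $[-1,1]$. Let $\omega_{ij}$ be the cosine of the angle between $g_i$ and $g_j$. The matrix $(K(\omega_{ij}))$ is positive semidefinite by the Schur product theorem. Call $i$ *bad* if its row has a negative entry or has average above $1+\delta$.

If $\tau=\sqrt k$, then $\alpha=\beta$ and no entry is negative. Otherwise $\tau\le\nu$, and a negative entry requires $\omega_{ij}<-1/\alpha$. By the spherical cap bound [Bal97, Lemma 2.2], this has probability at most $e^{-m/(2\alpha^2)}\le N^{-1-2\delta}$.

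Given $g_i$, the off-diagonal entries of row $i$ are independent, are bounded by $k$, and have mean $1+\alpha\beta/m=1+o(1)$. Chebyshev's inequality bounds the chance of a large row average by $O(k^2/(\delta^2N))$. So eventually $\mathbb P(i\text{ is bad})\le N^{-\delta}$.

Put $Y_{ij}=K(\omega_{ij})/((1+\delta)N)$ if neither index is bad, and $Y_{ij}=0$ otherwise. The vector $\xi=1-Y1$ has entries in $[0,1]$. The matrix $Y+\xi\xi^T/(1^T\xi)$, with the last term omitted if $\xi=0$, is nonnegative, positive semidefinite and stochastic. Its trace is at most $(1-\delta)k+1\le k$. A convex combination of it with $I$ is therefore feasible and $\succeq Y$.

Dropping the nonnegative diagonal terms and applying Cauchy–Schwarz to the bad pairs gives
$$\mathbb EW\ge\frac{N-1}{(1+\delta)N}\Big(\mathbb E\big[\langle g_1,g_2\rangle K(\omega_{12})\big]-k\sqrt{2mN^{-\delta}}\Big).$$
Lengths and directions are independent, and $\omega_{12}$ is symmetric with variance $1/m$. So the expectation on the right equals $(\mathbb E\|g_1\|)^2(\alpha+\beta)/m$. This is at least $(1-1/m)((1-\delta)V-2)$. Let $\delta\to0$. □

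**Lemma 3.3.** *Let $X_0$ average over a fixed partition into $k$ blocks of any sizes. For every symmetric $A$ and feasible $X$,*
$$\langle A,X\rangle\le\|A\|\,\mathrm{Tr}((I-X_0)X)+2k\|AX_0\|.\tag{3}$$
*In particular, $w(X)\le\mathrm{Tr}((I-X_0)X)+Z_0$ for all feasible $X$, where $Z_0\ge0$ and $\mathbb EZ_0$ is negligible.*

*Proof.* With $\Pi=I-X_0$, we have $A=\Pi A\Pi+X_0A+\Pi AX_0$, which gives (3). Now take $A=G^TG$. Standard Gaussian singular value bounds [Ver12] give $\mathbb E(\|G\|^2/N-1)_+\le C\sqrt{m/N}$. Also $\mathbb E\|G^TGX_0\|\le C\sqrt{Nkm}$, because $\mathbb E\|GX_0\|_F^2=km$. □

The next bound exploits the constraints $X_{ij}\ge0$ on the rare pairs whose noise vectors are unusually negatively correlated.

**Lemma 3.4.** *Suppose $\nu<k$. Fix $\delta\in(0,1/8)$ and put $\rho=\sqrt{1-4\delta}/\tau$. Let $X_0$ average over $k$ equal blocks. There is a random symmetric matrix $H$, zero within blocks, such that*
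$$\langle g_i,g_j\rangle\le H_{ij}+1/\rho\quad\text{for }i,j\text{ in different blocks},$$
*and such that $\mathbb E(\|H\|/N-\rho)_+$ and $\mathbb E\|HX_0\|/N$ are negligible.*

*Proof.* Here $\tau\ge\nu$, so $m\rho^2/2\le(1-4\delta)\log N$. Also $1/\rho\le2k$, and eventually $\rho^2\le\delta$.

*The kernel.* Let $f(x,y)$ be the density of a pair of standard Gaussian vectors with correlation $-\rho$, relative to an independent pair. Put $B=N^{1-\delta}$ and $\tilde f=f\,\mathbf 1\{f\le B\}$. Define
$$h(x,y)=\langle x,y\rangle+\frac{\tilde f(x,y)-1}{\rho},$$
and let $H_{ij}=h(g_i,g_j)$ across blocks. The entrywise inequality holds because $\tilde f\ge0$.

*Its integral operator.* Let $T$ be the operator with kernel $h$ on Gaussian $L^2$. The kernels $1$ and $\langle x,y\rangle$ are the projections onto Hermite degrees $0$ and $1$. With $f$ in place of $\tilde f$, Proposition 2.2 shows that the operator would vanish on those degrees and have norm $\rho$.

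To control the truncation, write $\mathbb P_*$ and $\mathbb E_*$ for the correlated pair. A Gaussian integral gives
$$\mathbb E_*f^\delta=(1-\rho^2)^{-\delta m/2}(1-\delta^2\rho^2)^{-m/2}\le\exp\Big(\frac{\delta(1+\delta)}{1-\delta}\cdot\frac{m\rho^2}2\Big)\le N^{\delta(1-2\delta)}.$$
Hence $\mathbb P_*(f>B)\le N^{-\delta^2}$. For unit vectors $\phi,\psi\in L^2$, Hölder's inequality and Proposition 2.2 give
$$\big|\mathbb E_*[\phi(x)\psi(y)\mathbf 1\{f>B\}]\big|\le\big(\mathbb E_*|\phi(x)\psi(y)|^{4/3}\big)^{3/4}N^{-\delta^2/4}\le N^{-\delta^2/4}.$$
Thus $(\|T\|-\rho)_+$ and $\|T1\|_{L^2}$ are negligible.

*Row lengths.* Put $L=N^{1-\delta/2}$. We claim that eventually
$$\mathbb E\max_i\|h(g_i,\cdot)\|_{L^2}^2\le L,\qquad\mathbb E\max_j\sum_{i\ne j}h(g_i,g_j)^2\le NL.\tag{4}$$
Indeed, $h^2\le3\langle x,y\rangle^2+12k^2(1+B\tilde f)$, and $\mathbb E\max_i\|g_i\|^4\le C(m+\log N)^2$. Each $\tilde f(x,\cdot)$ has integral at most $1$, which proves the first bound.

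Given $g_j$, the sum $\sum_{i\ne j}\tilde f(g_i,g_j)/B$ has independent terms in $[0,1]$ and mean at most $N/B$. Its exponential therefore has mean at most $e^{2N/B}$. It follows that $\mathbb E\max_j\sum_{i\ne j}\tilde f(g_i,g_j)\le2N+B\log N\le3N$, which proves the second bound.

*Sampling.* Let $\mathcal I$ be a union of $\lfloor k/2\rfloor$ blocks and $\mathcal J$ its complement. Let $A$ have rows $h(g_i,\cdot)\in L^2$ for $i\in\mathcal I$. Their second moment operator is $T^2$. Given $(g_i)_{i\in\mathcal I}$, the columns of $H_{\mathcal I\mathcal J}$ are independent with second moment $AA^*$. Two applications of Proposition 2.1, together with (4), yield
$$\mathbb E\big(\|A\|-\sqrt{|\mathcal I|}\,\|T\|\big)_+\le C\sqrt{L\log N},\qquad\mathbb E\big(\|H_{\mathcal I\mathcal J}\|-\sqrt{|\mathcal J|}\,\|A\|\big)_+\le C\sqrt{NL\log N}.$$
A uniformly random $\mathcal I$ separates any two blocks with the same probability, which is at least $1/2$. So $\|H\|$ is at most twice the average of $\|H_{\mathcal I\mathcal J}\|$ over $\mathcal I$. Since $2\sqrt{|\mathcal I||\mathcal J|}\le N$, we obtain $\mathbb E(\|H\|-N\|T\|)_+\le C\sqrt{NL\log N}$.

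Finally, with $n=N/k$,
$$\mathbb E\|HX_0\|_F^2=\sum_{i,a}\frac1n\,\mathbb E\Big(\sum_{j\in\text{block }a}H_{ij}\Big)^2\le N^2\|T1\|_{L^2}^2+NkL.$$
Both negligibility claims follow. □

*Proof of Theorem 3.1:* For equal blocks, $\mathrm{Tr}((I-X_0)X)=k(1-q(X))$. If $\nu\ge k$, Lemma 3.3 gives $\mathbb EZ=o(1)$.

If $\nu<k$, let $G_a$ consist of the columns in block $a$. Lemma 3.4 and (3) give
$$w(X)\le\frac{1-q(X)}\rho+\frac{\langle H,X\rangle}N+\frac kN\max_a\|G_a\|^2\le(1-q(X))\Big(\frac1\rho+k\rho\Big)+Z_1,$$
where $Z_1\ge0$ does not depend on $X$. We have $\mathbb EZ_1=O(1)$, because $\mathbb E\max_a\|G_a\|^2\le C(N/k+m+\log k)$. Since $1/\rho+k\rho\le V/\sqrt{1-4\delta}$ and $\delta$ is arbitrary, $\mathbb EZ=o(V)$.

In both cases $W\le V+Z$, and Lemma 3.2 completes the proof. □

**Step 2: Denoising.** We now state the main results.

**Theorem 3.5** (upper bounds). *The following hold uniformly over centers and cluster sizes.*

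*(a) For subgaussian noise and all $k,m,N$,*
$$\mathbb E\sup_U\mathrm{err}\le2b+C\sigma\sqrt{k(1+m/N)}.$$
*Under (A), the bound improves to $2b+C\sigma\sqrt V$.*

*(b) For Gaussian noise under (A), $\mathcal R\le b+\sqrt{\sigma^2V+b^2}+o(\sigma\sqrt V)$.*

**Theorem 3.6** (lower bounds). *Assume Gaussian noise and (A).*

*(a) Fix $\eta\in(0,1)$. Take equal clusters with $\gamma_a=re_a$ and $r^2=(1-\eta)\sigma^2V$, and move no points. Then $\mathbb E\|P'X_{D'}\|_N=o(r)$, and so $\mathbb E\,\mathrm{err}=(1+o(1))r$. In particular, $\mathcal R=(1+o(1))\sigma\sqrt V$ when $b=0$.*

*(b) If $\epsilon_0N/k\to\infty$, then $\mathcal R\ge(1-o(1))\max\{\sigma\sqrt V,\,2b\}$.*

*(c) If $\epsilon_0N/k\to\infty$, $\epsilon_0\to0$ and $m/(k\log N)\to\infty$, then*
$$\mathcal R=(1+o(1))\Big(\sqrt{\epsilon_0}R_0+\sqrt{\sigma^2V+\epsilon_0R_0^2}\Big).$$

The bounds in Theorems 3.5(b) and 3.6(b) differ asymptotically by a factor of at most $(1+\sqrt5)/2<1.62$. The moves in our examples do not depend on the noise.

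We first show that no feasible matrix passes much noise to the output. Let $z_i$ be the largest value of $|\langle g_i,\gamma_a-\mu_i\rangle|/\|\gamma_a-\mu_i\|$ over centers $\gamma_a\ne\mu_i$, or $0$ if there is none. Define
$$\zeta^2=\max\Big\{\frac1N\sum_iz_i^2,\ \max_{X\text{ feasible}}\|GX\|_N^2\Big\}.$$

**Lemma 3.7.** *For subgaussian noise with $\sigma=1$, $\mathbb E\zeta^2\le C(\log k+km/N)$. Under (A) this is $o(V)$.*

*Proof.* A union bound gives $\mathbb Ez_i^2\le C\log k$. For a set $\mathcal I$ of $\ell$ columns, the usual net argument gives $\|G_{\mathcal I}\|^2\le C(m+\ell+x)$ with probability at least $1-e^{-x}$. There are at most $(eN/\ell)^\ell$ such sets. Hence
$$Q=\max_{\mathcal I\ne\emptyset}\frac{\|G_{\mathcal I}\|^2}{m+|\mathcal I|\log(eN/|\mathcal I|)}\quad\text{satisfies}\quad\mathbb EQ\le C.$$

Let $p$ be a probability vector, and put $\ell=\lceil\|p\|^{-2}\rceil\le N$. Sort its entries in decreasing order and cut them into groups of size $\ell$. Each group after the first has Euclidean norm at most $\ell^{-1/2}$ times the sum of the preceding group. So the norms of the groups add up to at most $2\|p\|$. Since $1\le\ell\|p\|^2\le2$,
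$$\|Gp\|^2\le8Q\big(m\|p\|^2+\log(eN\|p\|^2)\big).$$
The columns of a feasible $X$ are probability vectors with average squared norm $\mathrm{Tr}(X^2)/N\le k/N$. By concavity, $\|GX\|_N^2\le8Q(km/N+\log(ek))$. □

Let $S=M+U$, with columns $s_i$, and put $u(X)=\|S(I-X)^{1/2}\|_N$.

**Lemma 3.8.** *The SDP minimizes $u(X)^2-w(X)+\theta(X)$, for a function $\theta$ with $|\theta(X)|\le3\zeta u(X)+5\zeta b$. Moreover,*
$$u(X_{D'})\le\sqrt{W+b^2}+5\zeta,\qquad\mathrm{err}\le b+\sqrt{W+b^2}+6\zeta.$$

*Proof.* Expand (1) for $A=S+G$. Up to a term independent of $X$, it equals $u^2-w+\theta$, where
$$\theta(X)=\frac2N\langle G,M(I-X)\rangle-\frac2N\langle GX,U\rangle.$$
The second term is at most $2\zeta b$ in absolute value. For the first, Cauchy–Schwarz and (1) give
$$\frac1N|\langle G,M(I-X)\rangle|\le\frac1N\sum_{i,j}X_{ij}z_i\|\mu_i-\mu_j\|\le\sqrt2\,\zeta\,\|M(I-X)^{1/2}\|_N\le\sqrt2\,\zeta\,(u(X)+b).$$
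This proves the bound on $\theta$.

Since $MX_R=M$, the objective at $X_R$ is at most $b^2+2\zeta b$. So $u=u(X_{D'})$ satisfies $u^2\le W+b^2+3\zeta u+7\zeta b$. Completing the square gives $(u-\frac32\zeta)^2\le W+(b+\frac72\zeta)^2$, which is enough for the bound on $u$. The bound on the error follows from
$$P'X-M=U-S(I-X)+GX$$
and $\|S(I-X)\|_N\le u(X)$. □

The same proof applies to the exact k-means optimum. A partition matrix has $w(X)=\|GX\|_N^2\le\zeta^2$, so the error of that optimum is at most $2b+7\zeta$. The term $\sigma^2V$ is therefore a cost of the relaxation.

*Proof of Theorem 3.5:* Neither $W$ nor $\zeta$ depends on $U$. Part (b) follows from Lemmas 3.7 and 3.8, Theorem 3.1 and Jensen's inequality.

For (a), Lemma 3.8 gives $\mathrm{err}\le2b+\sqrt W+6\zeta$. The first bound follows from $W\le k\|G\|^2/N\le kQ(1+m/N)$. For the second, write
$$\sqrt{NW}=\sup\{\langle G,AX^{1/2}\rangle:\ \|A\|_F\le1,\ X\text{ feasible}\},$$
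and apply Proposition 2.3 and Theorem 3.1. □

*Proof of Theorem 3.6(a):* Take the true clusters as the blocks in Theorem 3.1. By (1), the SDP maximizes
$$r^2q(X)+w(X)+\frac2N\langle GX,M\rangle.$$
The last term is at most $2\zeta r$ in absolute value. Compare $X_{D'}$ with a maximizer of $w$, and write $q=q(X_{D'})$:
$$W-2\zeta r\le r^2q+(1-q)V+Z+2\zeta r.$$
Thus $\eta Vq\le V-W+Z+4\zeta r$, and the right side has mean $o(V)$. So $\mathbb Eq\to0$.

Since $X^2\preceq X$ for feasible $X$, we have $\|P'X_{D'}\|_N\le r\sqrt q+\zeta$. This has mean $o(r)$, while $\|M\|_N=r$. The last claim follows by letting $\eta\to0$ and using Theorem 3.5(b). □

*Proof of Theorem 3.6(b) and (c):* Passing to subsequences, we may assume that either $b/\sqrt V\to0$ or $V=O(b^2)$. Part (a) settles the first case, so assume the second.

*The centers.* Fix $\eta\in(0,1/2)$ and $t=\lceil2/\eta^2\rceil$. Put $J_*=\log k$ for (b) and $J_*=\tau$ for (c). In case (c), $\tau=\min(k,\nu)\sim V$. Let $d$ be the largest integer for which $J=\binom dt\le J_*-1$. Eventually $d<m$, and
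$$J\sim J_*,\qquad J'=\binom d{t-1}=o(J).$$
Set
$$n_0=\Big\lfloor\frac{\epsilon_0N-k}{Jt}\Big\rfloor,\qquad\epsilon_1=\frac{Jtn_0}N\sim\epsilon_0,\qquad r^2=(1-\eta)\Big(R_0^2+\frac J{\epsilon_1}\Big).$$
For each $t$-subset $A\subset[d]$, place a cluster of $tn_0$ points with center $(r+R_0)1_A$. The remaining points form $k-J-1$ singleton clusters and one *bulk* cluster, which has at least $J+1$ points. Put their centers at distinct positive integer multiples of $\Lambda e_{d+1}$, where $\Lambda^2=2N(1+R_0^2)$.

*The moves.* Split cluster $A$ into $t$ *pieces* $(A,l)$, $l\in A$, of size $n_0$. Move piece $(A,l)$ by $-R_0e_l$. This moves $\epsilon_1N\le\epsilon_0N$ points. For $i$ in piece $(A,l)$,
$$s_i=(r+R_0)1_{A\setminus\{l\}}+re_l.$$

*A competitor.* Define a block diagonal matrix $X_*$ as follows. Group the moved points according to the set $A\setminus\{l\}$, and average over each of these $J'$ groups. Keep the singletons separate. On the bulk, maximize the noise gain under the SDP constraints with trace $k'=J+1-J'$. Then $X_*$ is feasible and $u(X_*)^2\le\epsilon_1r^2=O(b^2)$.

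We also have $\mathbb Ew(X_*)\ge J-o(b^2)$. In case (b), this holds because $w\ge0$ and $J=o(b^2)$. In case (c), the bulk has $(1-o(1))N$ points, and Lemma 3.2 applied to it gives a gain of at least $(1-o(1))\min(k',\nu)\sim J$.

Write $X=X_{D'}$. By Lemmas 3.7 and 3.8, Theorem 3.1 and Cauchy–Schwarz, both $\mathbb E|\theta(X)|$ and $\mathbb E|\theta(X_*)|$ are $o(b^2)$. Optimality and Lemma 3.3 now give
$$\mathbb E\big[u(X)^2-\mathrm{Tr}((I-X_R)X)\big]\le\epsilon_1r^2-J+o(b^2).\tag{5}$$

*What optimality forces.* Since the rows of $X$ sum to $1$, the quantity inside the expectation equals $\frac1N\sum_{i,j}X_{ij}c_{ij}$, where
$$c_{ij}=\tfrac12\|s_i-s_j\|^2-\frac N{n_{a(i)}}\mathbf 1\{a(i)\ne a(j)\}.$$
Put $c_0=r^2-J/\epsilon_1$, so that $c_0\le(1-\eta)R_0^2$. Let $i$ lie in piece $(A,l)$. Then $N/n_{a(i)}=J/\epsilon_1$, and there are five cases for $j$.

1. $j$ lies in a cluster $A'$ with $l\notin A'$. Coordinate $l$ and a coordinate in $A'\setminus A$ each differ by at least $r$. So $c_{ij}\ge c_0$.
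2. $j$ lies in a cluster $A'\ne A$ with $l\in A'$. A coordinate in $A\setminus A'$ differs by $r+R_0$, and one in $A'\setminus A$ differs by at least $r$. So $c_{ij}\ge c_0+R_0^2/2\ge c_0+\eta R_0^2$.
3. $j$ is unmoved. Then $c_{ij}\ge NR_0^2\ge c_0+\eta R_0^2$.
4. $j$ lies in another piece of $A$. Then $c_{ij}=R_0^2\ge c_0+\eta R_0^2$.
5. $j$ lies in the same piece. Then $c_{ij}=0\ge c_0+\eta R_0^2-R_0^2$.

If $i$ is unmoved, then $c_{ij}=0$ within its cluster and $c_{ij}\ge NR_0^2$ outside it.

For moved $i$, let $y_i$ be the weight that row $i$ puts on cases 2–5, and let $y$ be the average of the $y_i$. Let $\chi=\sum(1-X_{ii})$, summed over the singletons. Since $X\succeq0$ and $\mathrm{Tr}(X)=k$, the total weight on case 5 is at most
$$n_0\sum_{i\text{ moved}}X_{ii}\le n_0(J+1+\chi).$$
The singleton rows contribute at least $NR_0^2\chi$ to $\sum X_{ij}c_{ij}$, which offsets the term in $\chi$. Also $n_0(J+1)/N\le2\epsilon_1/t$. Therefore
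$$\frac1N\sum_{i,j}X_{ij}c_{ij}\ge\epsilon_1r^2-J+\epsilon_1R_0^2\Big(\eta y-\frac2t\Big).$$
Comparing with (5) gives $\mathbb Ey\le\eta+o(1)$.

*The error.* For $i$ in piece $(A,l)$, coordinate $l$ of the true center is $r+R_0$. Coordinate $l$ of column $i$ of $SX$ is at most $(r+R_0)y_i$, because case 1 contributes nothing to it. By Jensen's inequality,
$$\mathrm{err}\ge\sqrt{\epsilon_1}\,(r+R_0)(1-y)-\zeta.$$
Taking expectations,
$$\mathbb E\,\mathrm{err}\ge(1-\eta-o(1))\Big(b+\sqrt{(1-\eta)(b^2+J)}\Big).$$
Let $\eta\to0$. Together with part (a), this proves (b). Together with $J\sim V$ and Theorem 3.5(b), it proves (c). □

**Remark 3.9.** The bound (2) cannot hold as printed, even for equal, separated clusters. Take $\gamma_a=(b/4)e_a$, and translate $\epsilon_0N$ points by a common vector of length $R_0$. A $k$-part partition that keeps moved and unmoved points apart shows that the optimal value of (1) for $A=P'$ is at most $\|M+G\|_N^2$. Hence $\|P'X_{D'}-P'\|_N\le\|M+G\|_N$, and
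$$\mathrm{err}\ge\tfrac34b-2\|G\|_N.$$
As $R_0\to\infty$ with the other parameters fixed, the squared error grows like $R_0^2$, while (2) grows like $R_0$. One source of the discrepancy is Lemma 3.4 of [Che16], which bounds the change in a squared distance by the length of the move.

## 4 Conclusion and Future Research

The denoising step admits an error bound with no separation condition, no balance condition and no shape matrix. For Gaussian noise under (A), with $\epsilon_0\gg k/N$, the worst-case error satisfies $\mathcal R^2\asymp\sigma^2V+\epsilon_0R_0^2$. Thus the term $k\sigma^2$ in the earlier bounds improves to $2\sqrt k\,\sigma^2$ in the large-sample limit, and no further. When $m\ge2k^2\log N$, no bound valid for all centers can improve on $k\sigma^2$.

We found the leading constant without moves, and with moves under the conditions of Theorem 3.6(c). We have not determined it when $b\asymp\sigma\sqrt V$ and either $m=O(k\log N)$ or $\epsilon_0$ stays bounded away from zero. It would also be useful to find the constant under corruption when clusters must have equal size, and to treat $m=O(k)$ and sample sizes close to $m$.

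## Acknowledgements

The corruption model and the question come from [Che16]. The denoiser and the support norm come from [MVW16]. Pairing a positive definite polynomial kernel with a nonnegative dual kernel follows the linear programming method of [DGS77]. The sorting argument in Lemma 3.7 is a standard device from compressed sensing [CRT06].
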